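\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bbm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Simplifying and Correcting the Optimality Theorem for Modular Learning With Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Duan, Yu, and Pr\'{i}ncipe asserts that a binary classifier can be trained optimally in two stages: first place examples from distinct classes as far apart as the feature map allows, then fit a linear output module.
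We show that the theorem is false as printed, by a four-point example with normalized ReLU features, hinge loss, and weight decay.
We then prove it whenever each class is mapped to a single feature vector or the penalty is constant on nonzero weights.
These are exactly the cases in which it holds for all the losses it allows.
In particular, the original statement is true without change for normalized tanh features and for unregularized objectives.
Our proof replaces the original trigonometric lemma and its case analysis with one application of Cauchy-Schwarz and a choice of bias, and it does not need the features to have equal norms.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{raining} a deep network one module at a time is attractive only if little is lost relative to training it end-to-end.
Duan, Yu, and Pr\'{i}ncipe~\cite{dyp} gave a guarantee of this kind for binary classification.
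Their Theorem~IV.1 says that an input module which maximizes every inter-class distance in feature space can be completed to a global minimizer, for any monotone losses and any monotone penalty on the norm of the output weights.
Its proof rests on a geometric lemma, established by comparing angles, solving a quadratic system, and sorting through nine degenerate cases.

In this paper, we give a proof that needs no lemma.
As in~\cite{dyp}, we take a competing model and build an output module that does at least as well.
The original proof keeps the competitor's bias and must therefore find a weight vector that improves the scores of both classes at once.
We ask the weight vector only to match the \textit{gaps} between the scores of the two classes, and we leave the rest to the bias.
The weight vector can then be written down directly.

We do not prove the theorem in its printed generality, because it is false there.
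Inter-class distances can all be maximal while the classes remain spread out, and spread classes need larger weights to be separated.
We determine precisely when this matters and prove the theorem in all remaining cases.

The paper contains three results.
\begin{itemize}
    \item A counterexample to the printed theorem, built from standard components. (Sec.~\ref{setup})
    \item A short, self-contained proof of the corrected theorem. (Sec.~\ref{main})
    \item A converse showing that the correction cannot be weakened, with a sharp bound on what survives under the original hypotheses alone. (Sec.~\ref{sharp})
\end{itemize}

\section{Notations and Background}

\subsection{Notations}
Vectors are written in bold, and \(\be_i\) is the \(i^\text{th}\) standard basis vector.
The training set is \(S=\{(\bx_i,y_i)\}_{i=1}^n\) with \(\bx_i\in\mathbb{R}^{d_0}\) and \(y_i\in\{+1,-1\}\).
The two classes have index sets \(I_+,I_-\), of sizes \(n_+,n_-\), and \(\cN:=I_+\times I_-\) is the set of inter-class pairs.

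We fix a bounded map \(\phi\) from \(\mathbb{R}^{d_1}\) into a real inner product space \(H\) and denote the diameter of its image by
\begin{equation}
    D:=\sup_{\mathbf{s},\mathbf{t}\in\mathbb{R}^{d_1}}\|\phi(\mathbf{s})-\phi(\mathbf{t})\|.
\end{equation}
An \textit{input module} is a map \(F_1:\mathbb{R}^{d_0}\to\mathbb{R}^{d_1}\).
An \textit{output module} is a function \(f_2(\bz)=\langle\bw,\phi(\bz)\rangle+b\), with \(\bw\in H\) and \(b\in\mathbb{R}\) free.
A model \(f_2\circ F_1\) with \textit{scores} \(s_i=f_2\circ F_1(\bx_i)\) has objective value
\begin{multline}
    L(f_2\circ F_1,S)=\frac1n\sum_{i\in I_+}\ell_+(s_i)\\
    +\frac1n\sum_{j\in I_-}\ell_-(s_j)+\lambda g(\|\bw\|).
\end{multline}
Here \(\lambda\geq0\), the real-valued functions \(g\) and \(\ell_-\) are nondecreasing, and the real-valued function \(\ell_+\) is nonincreasing.
We call such \(\ell_+,\ell_-\) \textit{admissible} losses, and we call the last term the \textit{penalty}.

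\subsection{The Original Statement}
For the input module \(F_1^\star\) under study, write \(\bp_i:=\phi(F_1^\star(\bx_i))\).
We say that \(F_1^\star\) is \textit{maximally separating} if
\begin{equation}
    \label{sep}
    \|\bp_i-\bp_j\|=D,\quad\forall(i,j)\in\cN.
\end{equation}
In these terms, Theorem~IV.1 of~\cite{dyp} reads as follows.

\begin{claim}
    \label{claim}
    Suppose \(\|\phi(\bz)\|=\alpha>0\) for all \(\bz\).
    If \(F_1^\star\) is maximally separating and \(f_2^\star\in\argmin_{f_2}L(f_2\circ F_1^\star,S)\), then
    \begin{equation}
        \label{opt}
        f_2^\star\circ F_1^\star\in\argmin_{f_2\circ F_1}L(f_2\circ F_1,S).
    \end{equation}
\end{claim}

\section{A Short Route to Optimal Modular Learning}

\subsection{An Obstacle and an Idea}
\label{setup}
Claim~\ref{claim} fails on the following instance.
Let \(d_0=d_1=4\), \(H=\mathbb{R}^4\), and \(\phi(\bz)=\relu(\bz)/\|\relu(\bz)\|\), with \(\phi(\bz)=\be_1\) when \(\relu(\bz)=\mathbf{0}\).
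Every feature is a unit vector with nonnegative entries, and \(\phi(\be_i)=\be_i\), so \(D=\sqrt2\).
Take \(\bx_i=\be_i\), \(I_+=\{1,2\}\), \(I_-=\{3,4\}\), the hinge losses \(\ell_\pm(s)=\max(0,1\mp s)\), and the penalty \(\|\bw\|^2/4\).

The identity map \(F_1^\star\) is maximally separating.
Since \(\max(0,t)\geq t\) and \(\sum_iy_i=0\), every output module satisfies
\begin{equation}
    L(f_2\circ F_1^\star,S)\geq\frac14\sum_{i=1}^4\left(1-y_iw_i+w_i^2\right)\geq\frac34,
\end{equation}
where \(w_i\) are the entries of \(\bw\).
Equality holds at \(w_i=y_i/2\), \(b=0\), so \(f_2^\star\) exists and has objective value \(3/4\).
Now take the linear input module that sends \(\be_1,\be_2\) to \(\be_1\) and \(\be_3,\be_4\) to \(\be_3\), followed by \(\bw=\be_1-\be_3\) and \(b=0\).
All its hinge losses vanish, so its objective value is \(1/2<3/4\), contradicting Eq.~\ref{opt}.

The gap in the proof in~\cite{dyp} is the following.
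That proof bounds \(L(f_2\circ F_1^\star,S)\) from above using the worst-scoring example of each class.
It later holds these two examples fixed while minimizing over \(\bw\), although they depend on \(\bw\).

The better input module above sends each class to one point.
Accordingly, we call \(F_1^\star\) \textit{collapsed} if \(\bp_i-\bp_j\) is the same vector for all \((i,j)\in\cN\).
When both classes are present, this says exactly that \(\bp_i\) depends only on \(y_i\).
When a class is empty, it holds vacuously.

The idea of our proof is now easy to state.
In any model with output weights \(\bw'\), two scores differ by at most \(D\|\bw'\|\).
A collapsed, maximally separating module attains this gap on all inter-class pairs at once, using weights of the same norm directed along \(\bp_i-\bp_j\).
Once no gap has shrunk, a single shift of the scores makes each of them at least as good as before.

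\subsection{Main Result}
\label{main}
The corrected theorem is as follows.
All proofs are in the Appendix.

\begin{theorem}
    \label{th1}
    Let \(F_1^\star\) be maximally separating, and suppose that at least one of the following holds:
    \begin{enumerate}[label=(\alph*)]
        \item \(F_1^\star\) is collapsed;
        \item \(\lambda g\) is constant on \((0,\infty)\), for instance \(\lambda=0\).
    \end{enumerate}
    Then for every model \(f_2'\circ F_1'\) there is an output module \(f_2\) with
    \begin{equation}
        \label{dom}
        L(f_2\circ F_1^\star,S)\leq L(f_2'\circ F_1',S).
    \end{equation}
    In particular, every \(f_2^\star\in\argmin_{f_2}L(f_2\circ F_1^\star,S)\) satisfies Eq.~\ref{opt}.
\end{theorem}

\noindent\textbf{Remark:}
The theorem does not assume that \(\|\phi\|\) is constant, and Eq.~\ref{dom} holds even if no minimizer exists.
Since \(F_1'\) is arbitrary, the conclusion also holds within any family of input modules that contains \(F_1^\star\).

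\subsection{Applicability of the Main Result}
We return here to the setting of~\cite{dyp}, where \(\|\phi\|=\alpha\).
By (b), Claim~\ref{claim} is true as printed for unregularized objectives.
For an arbitrary penalty, (a) is supplied in two common situations.

\subsubsection{Nonlinearities}
Suppose the image of \(\phi\) contains two opposite vectors, as it does for normalized tanh.
Then \(D=2\alpha\), and Eq.~\ref{sep} gives
\(\|\bp_i+\bp_j\|^2=4\alpha^2-D^2=0\)
for all \((i,j)\in\cN\).
Hence \(F_1^\star\) is collapsed, and Claim~\ref{claim} is again true as printed.

\subsubsection{Proxy Objectives}
The proxy objectives of~\cite{dyp} that also use intra-class pairs aim at a target kernel matrix whose entries are \(\alpha^2\) within a class and the minimum of the kernel across classes.
As \(\|\bp_i-\bp_j\|^2=2\alpha^2-2\langle\bp_i,\bp_j\rangle\), a module attaining this target is both maximally separating and collapsed, whatever \(\phi\) is.
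The accuracy tables of~\cite{dyp} use negative-only proxies only with tanh, so our counterexample does not concern the combinations reported there.

\subsection{Sharpness of the Main Result}
\label{sharp}
The results of this section are not needed for Theorem~\ref{th1}.
The first describes what maximal separation guarantees by itself.
For a maximally separating \(F_1^\star\) with \(\cN\neq\emptyset\) and \(D>0\), define
\begin{equation}
    \label{rho}
    \rho:=\min\left\{\|\bu\|:\langle\bu,\bp_i-\bp_j\rangle\geq D,\ \forall(i,j)\in\cN\right\}.
\end{equation}

\begin{proposition}
    \label{prop1}
    The minimum in Eq.~\ref{rho} exists, and
    \begin{equation}
        \label{bound}
        \rho\leq\sqrt{2n_+n_-/n}.
    \end{equation}
    For every model with output weights \(\bw'\), some \(f_2\circ F_1^\star\) with \(\|\bw\|=\rho\|\bw'\|\) has no larger loss on any training example.
    For all \(n_+,n_-\geq1\), equality in Eq.~\ref{bound} can occur with normalized ReLU features.
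\end{proposition}

The second is a converse to Theorem~\ref{th1}.

\begin{theorem}
    \label{th2}
    Let \(F_1^\star\) be maximally separating but not collapsed.
    \begin{enumerate}[label=(\roman*)]
        \item If \(\lambda g\) is not constant on \((0,\infty)\), there are admissible losses for which \(f_2^\star\) exists and Eq.~\ref{opt} fails.
        \item If \(\ell_+,\ell_-\) are strictly monotone, as for cross-entropy, then no \(f_2\circ F_1^\star\) with \(\bw\neq\mathbf{0}\) is a global minimizer of \(L\).
    \end{enumerate}
\end{theorem}

\noindent\textbf{Remark:}
Fix any \(S,\phi,\lambda,g\) and any maximally separating \(F_1^\star\).
By Theorems~\ref{th1} and~\ref{th2}(i), the conclusion of Claim~\ref{claim} holds for all admissible losses \textit{if and only if} (a) or (b) holds.

\section{Related Work}

\subsection{Optimality of Modular Learning}
The setting, and the strategy of beating a competitor with weights of the same norm, come from~\cite{dyp}.
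The argument there is the only earlier one we know of for this class of objectives.
The survey~\cite{survey} repeats the guarantee, and we are not aware of an earlier correction.

Combining collapse with separation is not our idea.
Duan, Yu, Chen, and Pr\'{i}ncipe~\cite{dycp} gave this combination as a sufficient condition for the hinge loss with penalty \(\tau\|\bw\|\), assuming that \(\tau\) is small enough and that the optimal model has zero loss on some example of each class.
Duan, Chang, and Pr\'{i}ncipe~\cite{dcp} used it, under additional assumptions, to characterize the optimal input modules for the population hinge risk, with a bias-free output module whose norm is bounded so that the loss is linear.
In comparison, Theorem~\ref{th1} covers all monotone losses and penalties, and it relies on the free bias that Claim~\ref{claim} provides.

\subsection{Neural Collapse and Margins}
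The concentration of each class at one point is part of the neural collapse phenomenon of Papyan, Han, and Donoho~\cite{phd}.
Its optimality when the features are treated as free variables has been established for many losses; see, e.g.,~\cite{ew,zhou}.
The weights we use in case (b) are proportional to the difference of the class means, a textbook classifier~\cite{ss}.
The proof of Proposition~\ref{prop1} uses, and reproves, the classical relation between the maximum margin and the distance between the convex hulls of the classes~\cite{bb}.

\section{Conclusions}
Maximal inter-class separation alone does not make an input module optimal once the output weights are penalized.
Separation together with collapse does, and the reason is elementary: Cauchy-Schwarz limits every score gap, a collapsed module attains the limit, and the bias converts gaps into scores.
We have treated only two classes and two modules.
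With more classes, the image of \(\phi\) need not contain enough points at mutual distance \(D\), and the argument does not carry over directly.

\appendix

\noindent\textbf{1. Proving Theorem~\ref{th1}}

\begin{proof}
Let \(f_2'\circ F_1'\) have output weights \(\bw'\) and scores \(s_i\).
By Cauchy-Schwarz, \(s_i-s_j\leq D\|\bw'\|\).
So any \(\bw\) with
\begin{equation}
    \label{gap}
    \langle\bw,\bp_i-\bp_j\rangle\geq D\|\bw'\|,\quad\forall(i,j)\in\cN,
\end{equation}
satisfies \(s_i-\langle\bw,\bp_i\rangle\leq s_j-\langle\bw,\bp_j\rangle\) for all \((i,j)\in\cN\).
Choosing \(b\) between these two finite families of numbers gives
\begin{equation}
    \label{scores}
    \begin{aligned}
    \langle\bw,\bp_i\rangle+b&\geq s_i,\quad\forall i\in I_+;\\
    \langle\bw,\bp_j\rangle+b&\leq s_j,\quad\forall j\in I_-.
    \end{aligned}
\end{equation}
By monotonicity, no example has a larger loss than before.

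It remains to satisfy Eq.~\ref{gap} without changing the penalty.
If \(\cN=\emptyset\) or \(D\|\bw'\|=0\), take \(\bw=\bw'\).
Otherwise, proceed as follows.

\textbf{Case (a):}
All the differences \(\bp_i-\bp_j\) equal one vector \(\bv\) of norm \(D\).
Then \(\bw=\|\bw'\|\bv/D\) has norm \(\|\bw'\|\) and satisfies Eq.~\ref{gap} with equality.

\textbf{Case (b):}
For \((i,j),(k,l)\in\cN\), expanding the squares gives
\begin{multline}
    \label{id}
    2\langle\bp_i-\bp_j,\bp_k-\bp_l\rangle=\|\bp_i-\bp_l\|^2+\|\bp_k-\bp_j\|^2\\
    -\|\bp_i-\bp_k\|^2-\|\bp_j-\bp_l\|^2.
\end{multline}
This is nonnegative, since the first two squares equal \(D^2\) and the last two are at most \(D^2\).
Hence
\begin{equation}
    \bw=\frac{\|\bw'\|}{D}\sum_{(k,l)\in\cN}(\bp_k-\bp_l)
\end{equation}
satisfies Eq.~\ref{gap}, because the term \((k,l)=(i,j)\) alone contributes \(D\|\bw'\|\).
Both \(\bw\) and \(\bw'\) are nonzero, so their penalties agree.
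\end{proof}

\bigskip

\noindent\textbf{2. Proving Proposition~\ref{prop1}}

\begin{proof}
The convex hull of the finitely many vectors \(\bp_i-\bp_j\), \((i,j)\in\cN\), is compact.
Let \(\bz=\sum c_{ij}(\bp_i-\bp_j)\) be its point of least norm, with \(c_{ij}\geq0\) summing to \(1\).
By Eq.~\ref{id},
\begin{equation}
    \langle\bp_i-\bp_j,\bp_k-\bp_l\rangle\geq\frac{D^2}{2}\left(\mathbbm{1}_{\{i=k\}}+\mathbbm{1}_{\{j=l\}}\right).
\end{equation}
Multiplying by \(c_{ij}c_{kl}\), summing, and applying Cauchy-Schwarz yields
\begin{align}
    \|\bz\|^2&\geq\frac{D^2}{2}\bigg(\sum_{i}\Big(\sum_{j}c_{ij}\Big)^2+\sum_{j}\Big(\sum_{i}c_{ij}\Big)^2\bigg)\nonumber\\
    &\geq\frac{D^2}{2}\left(\frac1{n_+}+\frac1{n_-}\right)=\frac{D^2n}{2n_+n_-}.
    \label{hull}
\end{align}
The squared norm has nonnegative derivative at \(\bz\) in the direction \(\bp_i-\bp_j-\bz\), so \(\langle\bz,\bp_i-\bp_j\rangle\geq\|\bz\|^2\).
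Thus \(\bu^\star:=D\bz/\|\bz\|^2\) is feasible in Eq.~\ref{rho}.
Every feasible \(\bu\) satisfies \(\|\bu\|\|\bz\|\geq\langle\bu,\bz\rangle\geq D\), so \(\bu^\star\) is a minimizer and \(\rho=D/\|\bz\|\).
Eq.~\ref{bound} now follows from Eq.~\ref{hull}.

Given a model with output weights \(\bw'\), the vector \(\bw=\|\bw'\|\bu^\star\) has norm \(\rho\|\bw'\|\) and satisfies Eq.~\ref{gap}.
It therefore satisfies Eq.~\ref{scores} for some \(b\).

For the case of equality, take normalized ReLU on \(\mathbb{R}^n\), \(\bx_i=\be_i\), and \(F_1^\star\) the identity, so that \(\bp_i=\be_i\) and \(D=\sqrt2\).
The average of the vectors \(\bp_i-\bp_j\) has squared norm \(1/n_++1/n_-\), which meets the lower bound in Eq.~\ref{hull}.
\end{proof}

\bigskip

\noindent\textbf{3. Proving Theorem~\ref{th2}}

\begin{proof}
Since \(F_1^\star\) is not collapsed, \(\cN\neq\emptyset\) and \(D>0\).
By Eq.~\ref{sep}, no training input carries both labels.
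Fix \((k,l)\in\cN\), and let \(F_1^\circ\) send the positive training inputs to \(F_1^\star(\bx_k)\) and all other inputs to \(F_1^\star(\bx_l)\).
This module is maximally separating and collapsed.
We also have
\begin{equation}
    \label{strict}
    \min_{(i,j)\in\cN}\langle\bu,\bp_i-\bp_j\rangle<D\|\bu\|,\quad\forall\bu\neq\mathbf{0}.
\end{equation}
Otherwise, the equality case of Cauchy-Schwarz would give \(\bp_i-\bp_j=D\bu/\|\bu\|\) on all of \(\cN\), and \(F_1^\star\) would be collapsed.

\textbf{Part (i):}
Let \(\bu^\star\) attain the minimum in Eq.~\ref{rho}.
Applying Eq.~\ref{strict} to \(\bu^\star\) gives \(\rho>1\).
Write \(r:=\lambda g\).
There is a \(t>0\) with \(r(t)<r(\rho t)\), since otherwise \(r(\rho^m)\) would be the same for all \(m\in\mathbb{Z}\), making the nondecreasing function \(r\) constant on \((0,\infty)\).
Choose \(C>n\left(r(\rho t)-r(0)\right)\) and the admissible losses
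\begin{equation}
    \ell_+(s)=C\,\mathbbm{1}_{\{s<Dt\}},\qquad\ell_-(s)=C\,\mathbbm{1}_{\{s>0\}}.
\end{equation}

Consider an output module on top of \(F_1^\star\).
If some example has nonzero loss, then \(L\geq C/n+r(0)>r(\rho t)\).
If all losses vanish, then \(\bw/t\) is feasible in Eq.~\ref{rho}, so \(L\geq r(\rho t)\).
The choice \(\bw=t\bu^\star\), \(b=-\max_{j\in I_-}\langle\bw,\bp_j\rangle\) makes all losses vanish and attains \(r(\rho t)\).
Hence \(f_2^\star\) exists and has this objective value.

On top of \(F_1^\circ\), the choice \(\bw=t(\bp_k-\bp_l)/D\), \(b=-\langle\bw,\bp_l\rangle\) makes all losses vanish and gives \(L=r(t)<r(\rho t)\).
So Eq.~\ref{opt} fails.

\textbf{Part (ii):}
Let \(f_2\circ F_1^\star\) have weights \(\bw\neq\mathbf{0}\), and use it as the competitor in case (a) of the proof of Theorem~\ref{th1}, applied to \(F_1^\circ\).
This produces a model with the same penalty, no worse score on any example, and all inter-class score gaps equal to \(D\|\bw\|\).
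By Eq.~\ref{strict}, some gap has grown, so some score has strictly improved.
Since the losses are strictly monotone, the new model has a strictly smaller objective value.
\end{proof}

\end{document}
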